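# Sharp Bounds on the Covariance Inflation Caused by Sketching in Stochastic Inexact Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much randomized sketching can inflate the limiting covariance of the last iterate of an online Newton method. This inflation biases the plug-in estimator and motivates the weighted sample covariance of Kuang, Na and Anitescu. We consider stepsizes of order $t^{-\beta}$ with $1/2<\beta<1$ and the unaccelerated sketch-and-project solver with i.i.d. sketches.

For every dimension, Hessian, nondegenerate sketching distribution and number $\tau$ of inner steps, sketching multiplies the spectral norm of the limiting covariance by less than $3/2$. It multiplies the variance in a single direction by at most $(17\kappa+7)/16$, where $\kappa$ is the condition number of the sandwich covariance. Quadratic problems of growing dimension with Kaczmarz sketches show that $3/2$ and $17/16$ are optimal.

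For well-specified models that meet the known lower bound on $\tau$, the worst directional factor is exactly $5/4$. Whenever the central limit theorem holds for such a model, a nominal 95% plug-in interval has limiting coverage of at least 92.0%. If the solver projects in the Hessian metric, the worst factor for well-specified models is $3/2$, with no condition on $\tau$.

## 1. Introduction

We study inference for the minimizer $x^\star$ of a strongly convex stochastic objective,

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[f(x;\xi)],\tag{1}$$

when samples arrive one at a time. Write $B^\star=\nabla^2f(x^\star)$, and let

$$\Omega^\star=(B^\star)^{-1}\,\mathrm{Cov}(\nabla f(x^\star;\xi))\,(B^\star)^{-1}$$

be the sandwich covariance. We call the model *well specified* if $\Omega^\star$ is a positive multiple of $(B^\star)^{-1}$. Linear regression with homoscedastic noise is an example.

For averaged stochastic gradient descent, $\Omega^\star$ is the limiting covariance [9], and it can be estimated by plugging in sample averages [2]. Na and Mahoney [8] analyzed online Newton steps computed by $\tau$ iterations of a sketch-and-project solver [5, 10]. The limiting covariance $\Xi^\star$ of the last iterate then depends on the sketch, so the plug-in estimator is biased. Kuang, Na and Anitescu [7] (see also [6]) removed the bias with a weighted sample covariance of the iterates. They described the plug-in bias as $O(\rho^\tau)$, where $\rho$ is the contraction factor of the solver, and observed plug-in coverage as low as 66%.

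Later work treats averaged iterates [4], accelerated solvers [11] and general projection metrics [3]. Gradient averaging reduces the inflation by changing the algorithm [12]. The closest quantitative results are [8, Corollary 5.7], for stepsize $1/t$, and the bound of [3] for averaged iterates. Both give the order of the excess covariance in norm as $\tau$ grows. To our knowledge, no earlier result identifies the worst case, either in norm or in the directional variance ratio that determines coverage.

We identify both, and thereby measure how much the estimator of [7] can gain over the plug-in estimator.

- Theorem 2 bounds $\Xi^\star$ by an explicit function of $\Omega^\star$ alone. The bound can be approached in every direction once coordinates are added. It yields the optimal constants $3/2$ and $17/16$.
- Theorem 5 shows that the directional error of an accurate solver is governed by $\kappa\rho^\tau$, where $\kappa$ is the condition number of $\Omega^\star$. For well-specified models under the condition on $\tau$ in [7], the plug-in interval loses at most three points of coverage at the 95% level.
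- Our examples are built from the equi-correlated design of [7]. We solve that design exactly and account for the coverage reported there.

Two ingredients are standard: the energy identity for random projections [5, 10], and exact second-moment recursions for the Kaczmarz method, as in [1].

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_M^2=x^TMx$, and $\preceq$ is the semidefinite order. We write $a_+=\max(a,0)$. $\Phi$ is the standard normal distribution function. *Kaczmarz sketches* are uniform on the coordinate vectors $e_1,\dots,e_d$.

## 2. Recap: Adaptive Inexact Newton Method

Iteration $t$ of the method in [7] has three steps.

**Step 1: Sample.** Draw $\xi_t$ and set $\bar g_t=\nabla f(x_t;\xi_t)$. Let $B_t$ be the regularized average of the earlier sample Hessians.

**Step 2: Solve inexactly.** Start from $z=0$. Repeat $\tau$ times: draw an independent sketch $S$ and project $z$ orthogonally onto $\{z:S^T(B_tz+\bar g_t)=0\}$.

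**Step 3: Update.** Set $x_{t+1}=x_t+\bar\alpha_tz$ with $\beta_t\le\bar\alpha_t\le\beta_t+\chi_t$. Here $\beta_t=c_\beta/(t+1)^\beta$ and $1/2<\beta<1$.

Let $S_1,\dots,S_\tau$ be i.i.d. sketches, and let $P_j$ be the orthogonal projection onto the range of $B^\star S_j$. Define

$$Q=I-\mathbb EP_1,\qquad R=(I-P_\tau)\cdots(I-P_1),\qquad K=I-R,\qquad A=\mathbb EK=I-Q^\tau.$$

**Assumption 1** *We have $B^\star\succ0$, the matrix $\Omega^\star$ is finite and nonzero, and $Q\preceq\rho I$ for some $\rho<1$.*

In the notation of [7], one may take $\rho=1-\gamma_S$. Under Assumption 1, $\Xi^\star$ is the unique solution of

$$A\Xi^\star+\Xi^\star A=\mathbb E[K\Omega^\star K^T].\tag{2}$$

The exact solver has $K=I$ and $\Xi^\star=\Omega^\star/2$.

The theory in [6, 7] imposes smoothness and moment conditions, a small enough $\chi_t$, and

$$\rho^\tau\le\gamma_B/(4\Upsilon_B),\tag{3}$$

where $[\gamma_B,\Upsilon_B]$ contains the spectrum of every $B_t$, and hence that of $B^\star$. Let $\hat\Omega_t=B_t^{-1}(t^{-1}\sum_{i<t}\bar g_i\bar g_i^T)B_t^{-1}$. The limits used for plug-in inference are

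$$\beta_t^{-1/2}(x_t-x^\star)\xrightarrow{d}\mathcal N(0,\Xi^\star),\qquad \hat\Omega_t\xrightarrow{p}\Omega^\star.\tag{4}$$

Our matrix inequalities concern the solution of (2) and need only Assumption 1. Our coverage statements assume (4) in addition.

The plug-in interval for $c^Tx^\star$ is $c^Tx_t\pm z_{1-\alpha/2}(\beta_tc^T\hat\Omega_tc/2)^{1/2}$. Display (7) of [7] omits the factor $1/2$, but the interval lengths reported there include it. If (4) holds and $c^T\Omega^\star c>0$, the limiting coverage is

$$2\Phi\Big(z_{1-\alpha/2}\big/\sqrt{\mathcal R(c)}\Big)-1,\qquad\text{where}\quad\mathcal R(c)=\frac{2\,c^T\Xi^\star c}{c^T\Omega^\star c}.\tag{5}$$

All of our examples are *quadratic problems*:

$$f(x;\xi)=\tfrac12(x-\xi)^TB(x-\xi),\qquad\xi\sim\mathcal N(0,\Omega),\qquad B_t=B,\qquad\bar\alpha_t=\beta_t.\tag{6}$$

They have $\Omega^\star=\Omega$. Lemma 11 proves (4) for them for every $\tau\ge1$, whether or not (3) holds.

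## 3. A universal bound on the limiting covariance

For a nonzero $\Omega\succeq0$ with $L=\|\Omega\|$, define

$$V_s(\Omega)=LI+\frac{(L+2s)^2}{16}\big((L+s)I-\Omega\big)^{-1},\qquad V(\Omega,c)=\inf_{s>0}c^TV_s(\Omega)c.$$

**Theorem 2** *(exact envelope)*

*(a) Under Assumption 1, $2\Xi^\star\preceq V_s(\Omega^\star)$ for every $s>0$.*

*(b) Fix a nonzero $\Omega\succeq0$ on $\mathbb R^d$, a vector $c\ne0$ and $\delta>0$. There exist a linear isometry $W:\mathbb R^d\to\mathbb R^{d'}$, an integer $\tau$, and a quadratic problem on $\mathbb R^{d'}$ with Kaczmarz sketches such that*

$$\Omega^\star=W\Omega W^T+L(I-WW^T)\qquad\text{and}\qquad 2(Wc)^T\Xi^\star(Wc)\ge V(\Omega,c)-\delta.$$

The added coordinates in (b) do not change the envelope, since $V(\Omega^\star,Wc)=V(\Omega,c)$. Note also that $V(\Omega,c)\ge L\|c\|^2$. Thus sketching can give any prescribed direction the variance of the worst direction, but little more. The proof is in Appendix A.2.

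**Corollary 3** *(optimal constants) Suppose Assumption 1 holds.*

*(a) Let $C_\tau=2-\min_{0\le q\le1}(1+q^\tau)/(1+q)$. Then*

$$\frac{\lambda_{\min}(\Omega^\star)}{\tau}\,I\;\preceq\;2\Xi^\star\;\preceq\;C_\tau\,\lambda_{\max}(\Omega^\star)\,I.$$

*For each $\tau$, both constants are optimal over quadratic problems of all dimensions with Kaczmarz sketches. We have $C_1=1$, $C_2=4-2\sqrt2$ and $C_\tau\uparrow3/2$.*

*(b) Let $\Lambda(\kappa)$ be the supremum of $\mathcal R(c)$ over all dimensions, Hessians, sketches, $\tau$ and $c$, subject to $\Omega^\star$ having condition number at most $\kappa$. Then $\Lambda(1)=3/2$ and*

$$\frac{17\kappa}{16}\le\Lambda(\kappa)\le\frac{17\kappa+7}{16}.$$

More inner steps do not always help the plug-in estimator. When $\Omega^\star=I$, it has no asymptotic bias at $\tau=1$, and its worst-case bias grows with $\tau$.

The solver can also project in the norm $\|\cdot\|_{B_t}$ [3, 5]. In that case, replace $P_j$ by $S_j(S_j^TB^\star S_j)^\dagger S_j^TB^\star$ in the definitions of $K$ and $A$, and replace the left side of (2) by $A\Xi^\star+\Xi^\star A^T$. For well-specified models, the condition number then drops out.

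**Corollary 4** *(Hessian metric) Suppose the model is well specified, the solver projects in the Hessian metric, and $\mathbb E[S(S^TB^\star S)^\dagger S^T]$ is positive definite. Then*

$$\Omega^\star/\tau\;\preceq\;2\Xi^\star\;\preceq\;C_\tau\,\Omega^\star.$$

*Under (4), the nominal 95% plug-in interval has limiting coverage at least $2\Phi(z_{0.975}\sqrt{2/3})-1\approx89.0\%$. Widening the interval by the factor $\sqrt{3/2}$ gives at least nominal coverage. No smaller factor does so for all $d$ and $\tau$, even with coordinate sketches.*

## 4. Plug-in inference with an accurate solver

Let $\Lambda(\kappa,\epsilon)$ be the supremum in Corollary 3(b) under the extra constraint $\rho^\tau\le\epsilon$.

**Theorem 5** *For $\kappa\ge1$ and $0<\epsilon<1$,*

$$1+(\kappa-1)\epsilon\;\le\;\Lambda(\kappa,\epsilon)\;\le\;1+\kappa\epsilon+\frac{\epsilon}{1-\epsilon}\Big(\kappa\epsilon-\frac34\Big)_+.$$

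*The lower bound is approached by quadratic problems with Kaczmarz sketches. It is also approached by well-specified quadratic problems with a suitable rank-one sketch.*

For $\kappa\epsilon\le3/4$, the two bounds differ by only $\epsilon$. For $\kappa\ge2$, they show that the worst-case plug-in coverage tends to its nominal level if and only if $\kappa\epsilon\to0$. The proof is in Appendix A.3.

**Corollary 6** *Over all well-specified problems and sketches that satisfy Assumption 1 and (3), the supremum of $\mathcal R(c)$ is $5/4$. Among those that also satisfy (4), the infimum of the limiting coverage of the nominal 95% plug-in interval is*

$$2\Phi\big(z_{0.975}\sqrt{4/5}\big)-1\approx92.0\%.$$

A consistent estimator therefore recovers at most three points of coverage in this regime. Without (3), it can recover the whole nominal level in the limit, because $\Lambda(\kappa)\to\infty$.

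The bound $3/2$ is specific to the last iterate with $\beta<1$. Let $\Gamma=\mathbb E[K\Omega^\star K^T]$. For stepsize $1/t$, the limiting covariance $\Xi_1$ solves $(A-I/2)\Xi_1+\Xi_1(A-I/2)=\Gamma$ [8]. For the averaged iterate, it is $\bar\Xi=A^{-1}\Gamma A^{-1}$ [3, 4].

**Proposition 7** *Suppose Assumption 1 holds, and let $\epsilon=\rho^\tau$ and $L=\|\Omega^\star\|$. Then*

$$\bar\Xi-\Omega^\star\preceq\frac{\epsilon L}{1-\epsilon}\,I,\qquad\text{and, if }\epsilon<\tfrac12,\qquad\Xi_1-\Omega^\star\preceq\frac{\epsilon L}{1-2\epsilon}\,I.$$

*Both are equalities when $B^\star=\Omega^\star=I$, the sketches are Kaczmarz, and $\rho=1-1/d$.*

## 5. Comparison with Numerical Experiments

One experiment in [7] uses linear regression with design covariance $(1-r)I+r\mathbf 1\mathbf 1^T$, Kaczmarz sketches, and $c\propto\mathbf 1$. Here $\kappa=1+dr/(1-r)$. Lemma 10, applied with $n=d$, $k=\kappa$ and $L/\omega=\kappa$, gives $\mathcal R(c)$ from the power of a $2\times2$ matrix.

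Table 1 evaluates that formula and (5). We ran no new simulations, and we take (4) as given for this model.

| $d$ | $\tau=10$ | $\tau=20$ | $\tau=40$ |
|---|---|---|---|
| 5 | 1.17; 93.0 (93.0) | 1.03; 94.6 (94.5) | 1.00; 95.0 (96.0) |
| 20 | 2.21; 81.3 (84.5) | 1.92; 84.3 (80.5) | 1.53; 88.7 (90.0) |
| 40 | 2.97; 74.5 (73.0) | 2.78; 76.0 (77.5) | 2.45; 78.9 (80.5) |
| 60 | 3.41; 71.2 (68.5) | 3.28; 72.1 (66.0) | 3.05; 73.8 (76.0) |

*Table 1: The ratio $\mathcal R(c)$ and the predicted plug-in coverage in percent, for $r=0.2$. The coverage reported in [7, Table 1] over 200 runs is in parentheses.*

Every reported value is within two binomial standard errors of the prediction. For $d\ge20$, all entries have $\kappa\rho^\tau>2.5$. The large undercoverage thus occurs well outside (3), consistent with Corollary 6.

The formula also gives the limit as the dimension grows. Fix $r$ and $\tau$ and let $d\to\infty$. In Lemma 10 we get $q\to0$, $a_\tau\to0$, $b_\tau\sim q$ and $\kappa q\to(1-r)/r$. Hence $\mathcal R(c)\to1/r$, and the predicted coverage for $r=0.2$ tends to 61.9%.

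## 6. Conclusion

We found the worst-case inflation of the limiting covariance of the last sketched Newton iterate for $\beta<1$. The optimal constants are $3/2$ in spectral norm, $17/16$ per unit of condition number in a single direction, and $5/4$ for well-specified models under (3).

The constants are suprema over the dimension, and we have not determined them for fixed $d$. The well-specified example for $5/4$ uses non-coordinate sketches. Our bounds do not cover accelerated solvers, and they say nothing about the time needed to reach the limit law.

## Appendix A. Proofs

Throughout, we write

$$X=2\Xi^\star,\qquad L=\|\Omega^\star\|,\qquad D=LI-\Omega^\star\succeq0,\qquad H=2A(I+A)^{-1}.$$

Since $0\prec A\preceq I$, we have $A\preceq H\preceq I$. Equation (2) gives

$$X=2\int_0^\infty e^{-uA}\,\mathbb E[K\Omega^\star K^T]\,e^{-uA}\,du.\tag{7}$$

The matrix inequalities below use only that the $P_j$ are i.i.d. orthogonal projections with positive definite mean.

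### A.1. Preparation Lemmas

**Lemma 8** *Let $\rho^\tau\le\epsilon<1$, and define*

$$U_1=2I-(I+Q^\tau)(I+Q)^{-1},\qquad U_2=(1+\epsilon)I-(1-\epsilon)Q^\tau(I-Q^\tau)^{-1}.$$

*Then $\mathbb E[RR^T]\preceq\epsilon I$, and $A/\tau\preceq\mathbb E[KK^T]\preceq AU_i$ for $i=1,2$. Moreover, $U_1\preceq I+A/2$.*

**Proof** Reversing the order of the projections does not change their joint law, so $\mathbb E[RR^T]=\mathbb E[R^TR]$. Fix a vector $y_0$ and let $y_{j+1}=(I-P_{j+1})y_j$. Then $\mathbb Ey_j=Q^jy_0$, and

$$\mathbb E\|y_{j+1}\|^2=\mathbb E[y_j^TQy_j]=\mathbb E\|y_j\|^2-\mathbb E[y_j^T(I-Q)y_j].$$

The first expression gives $\mathbb E[RR^T]\preceq\rho^\tau I$. Applying Jensen's inequality to it at $j=\tau-1$ gives $\mathbb E[RR^T]\succeq Q^{2\tau-1}$.

Applying Jensen's inequality to the second expression and summing over $j$ gives

$$\mathbb E[RR^T]\preceq I-\sum_{j<\tau}Q^{2j}(I-Q)=I-(I-Q^{2\tau})(I+Q)^{-1}.$$

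Now substitute these bounds into $\mathbb E[KK^T]=I-2Q^\tau+\mathbb E[RR^T]$. The two upper bounds give $AU_2$ and $AU_1$, respectively. For the lower bound, every $q\in[0,1]$ satisfies

$$1-2q^\tau+q^{2\tau-1}=1-q+q(1-q^{\tau-1})^2\ge1-q\ge(1-q^\tau)/\tau.$$

Finally, $(I+Q)^{-1}\succeq I/2$ gives $U_1\preceq 2I-(I+Q^\tau)/2=I+A/2$. ∎

**Lemma 9** *For $i=1,2$, we have $X\preceq LU_i-HDH$.*

**Proof** Jensen's inequality gives $\mathbb E[KDK^T]\succeq ADA$. By Lemma 8,

$$\mathbb E[K\Omega^\star K^T]=L\,\mathbb E[KK^T]-\mathbb E[KDK^T]\preceq LAU_i-ADA.$$

The matrix $U_i$ commutes with $A$, so (7) yields

$$c^TXc\le Lc^TU_ic-2\int_0^\infty\|Ae^{-uA}c\|_D^2\,du.$$

We have $Hc=2\int_0^\infty e^{-u}Ae^{-uA}c\,du$ and $\int_0^\infty e^{-2u}du=1/2$. The Cauchy–Schwarz inequality therefore gives $\|Hc\|_D^2\le2\int_0^\infty\|Ae^{-uA}c\|_D^2\,du$. ∎

**Lemma 10** *(one equi-correlated block) Let $n\ge2$, $k>0$ and $v=\mathbf 1/\sqrt n$. Take $B^\star=I+(k-1)vv^T$ on $\mathbb R^n$ with Kaczmarz sketches. Put*

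$$h=\frac{k^2}{k^2+n-1},\qquad q=1-h,\qquad\gamma=\frac{q}{n-1}.$$

*Then $\mathbb EP_1=hvv^T+\gamma(I-vv^T)$.*

*Let $y_0=v$ and $y_{j+1}=(I-P_{j+1})y_j$. Define $a_j=\mathbb E(v^Ty_j)^2$ and $b_j=\mathbb E\|y_j\|^2-a_j$. Then $\mathbb E[v^Ty_j]=q^j$, and*

$$\begin{pmatrix}a_j\\b_j\end{pmatrix}=\begin{pmatrix}q^2&h\gamma\\hq&1-\gamma-h\gamma\end{pmatrix}^{j}\begin{pmatrix}1\\0\end{pmatrix}.\tag{8}$$

*If $\Omega^\star=\omega vv^T+L(I-vv^T)$ with $0\le\omega\le L$, then*

$$v^TXv=\frac{\omega(1-2q^\tau+a_\tau)+Lb_\tau}{1-q^\tau}.\tag{9}$$

*If $n\to\infty$ with $h$ and $j$ fixed, then $a_j\to q^{2j}$ and $b_j\to q(1-q^{2j})/(1+q)$.*

**Proof** Every column of $B^\star$ has squared norm $(k^2+n-1)/n$. Hence $\mathbb EP_1=(B^\star)^2/(k^2+n-1)$, which is the stated matrix.

Write $P_1=uu^T$, where $u$ is the normalized random column. Then $u^Tv=\sqrt h$. For a fixed $y$,

$$\mathbb E[\sqrt h\,u^Ty]=h\,v^Ty,\qquad\mathbb E(u^Ty)^2=h(v^Ty)^2+\gamma\big(\|y\|^2-(v^Ty)^2\big).$$

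A projection changes $v^Ty$ to $v^Ty-\sqrt h\,u^Ty$ and reduces $\|y\|^2$ by $(u^Ty)^2$. Therefore

$$a_{j+1}=(1-2h)a_j+h(ha_j+\gamma b_j),\qquad a_{j+1}+b_{j+1}=a_j+b_j-(ha_j+\gamma b_j).$$

This is (8).

Since $Av=(1-q^\tau)v$, equation (2) gives $v^TXv=\mathbb E\|K^Tv\|_{\Omega^\star}^2/(1-q^\tau)$. The vector $K^Tv$ has the law of $v-y_\tau$, which proves (9). The limits follow by setting $\gamma=0$ in (8). ∎

**Lemma 11** *Under Assumption 1, every quadratic problem (6) satisfies (4), for every $\tau\ge1$.*

**Proof** Here $x^\star=0$ and $x_{t+1}=x_t-\beta_tK_t(x_t-\xi_t)$. The $K_t$ are i.i.d. copies of $K$, independent of the samples, and $\|K_t\|\le2$.

We use the following case of [7, Lemma 10]. For $\sigma_1,\dots,\sigma_l>0$ and $p\ge0$,

$$\sum_{i\le t}\beta_i^{1+p}\prod_{j=i+1}^t\prod_{m=1}^l(1-\sigma_m\beta_j)\;\sim\;\frac{\beta_t^p}{\sigma_1+\dots+\sigma_l}.\tag{10}$$

Any fixed number of initial terms decays faster than every power of $t$, so their signs do not matter.

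With $\sigma=\lambda_{\min}(A)$,

$$\mathbb E\|x_{t+1}\|^2\le(1-2\sigma\beta_t+4\beta_t^2)\,\mathbb E\|x_t\|^2+4\beta_t^2\,\mathrm{tr}\,\Omega.$$

By (10), $\mathbb E\|x_t\|^2=O(\beta_t)$. Since $B_t^{-1}\bar g_t=x_t-\xi_t$, the law of large numbers then gives $\hat\Omega_t\to\Omega$ in probability.

Next, unroll the recursion

$$x_{t+1}=(I-\beta_tA)x_t-\beta_t(K_t-A)x_t+\beta_tK_t\xi_t.$$

The contribution of $x_0$ is $o(\sqrt{\beta_t})$. The middle terms are martingale differences, and by (10) their total contribution has second moment $O(\beta_t^2)$.

The last terms contribute a sum of independent centered vectors. Applying (10) in an eigenbasis of $A$ shows that this sum has covariance $\beta_t(\Xi^\star+o(1))$. The third absolute moments of its summands add up to $O(\beta_t^2)=o(\beta_t^{3/2})$. Lyapunov's central limit theorem completes the proof. ∎

### A.2. Proofs of Section 3

#### A.2.1. Proof of Theorem 2

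**Part (a).** Lemmas 8 and 9, together with $A\preceq H$, give $X\preceq L(I+H/2)-HDH$. Put $x=Hc$. Since $0\preceq H\preceq I$, we have $\|x\|^2\le c^Tx$. Hence

$$c^TXc\le\max_{\|x\|^2\le c^Tx}F(x),\qquad\text{where}\quad F(x)=L\|c\|^2+\tfrac L2\,c^Tx-x^TDx.\tag{11}$$

For $s>0$, the unconstrained maximum of $F(x)+s(c^Tx-\|x\|^2)$ is $c^TV_s(\Omega^\star)c$. This bounds the right side of (11) and proves (a).

**Part (b).** We may assume $d\ge2$, after adding a coordinate of variance $L$ if necessary.

*Step 1: Locate a maximizer.* Consider the program in (11) with $D=LI-\Omega$. It maximizes a concave function over a ball that has $c/2$ in its interior. By strong duality, its value is $V(\Omega,c)$. The multiplier $s=0$ may be omitted because the dual function is convex.

The function $F$ is affine along $\ker D\ne\{0\}$, so some maximizer $x$ lies on the sphere $\|x\|^2=c^Tx$. For this maximizer, $x$ is orthogonal to $c-x$.

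Choose an orthonormal basis $v_1,\dots,v_d$ with $x=c_1v_1$ and $c-x=c_2v_2$. Write $\Omega_{ii}=v_i^T\Omega v_i$. Then

$$V(\Omega,c)=F(x)=c_1^2\,(\Omega_{11}+L/2)+c_2^2\,L.\tag{12}$$

*Step 2: Build the problem.* Fix $h\in(0,1)$, put $q=1-h$, and fix integers $\tau$, $m$ and $n\ge2$. Let $B$ be block diagonal with $d$ blocks of the form in Lemma 10. The first block has size $mn$, and the others have size $n$. In each block, choose $k$ to give the prescribed $h$.

Let $W$ map $v_i$ to the normalized all-ones vector $w_i$ of block $i$. Define $\Omega^\star$ as in the theorem.

A Kaczmarz sketch falls in block $i$ with probability $\pi_i$, where $\pi_1=m/(m+d-1)$ and $\pi_i=1/(m+d-1)$ for $i\ge2$. The number $N_i$ of sketches in block $i$ is binomial with parameters $\tau$ and $\pi_i$. The vector $w_i$ is an eigenvector of $A$, with eigenvalue

$$\sigma_i=1-(1-\pi_ih)^\tau=\mathbb E[1-q^{N_i}].$$

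Write $X_{ij}=w_i^TXw_j$ and $\Gamma_{ij}=w_i^T\mathbb E[K\Omega^\star K^T]w_j$. By (2), $X_{ij}=2\Gamma_{ij}/(\sigma_i+\sigma_j)$.

*Step 3: Compute the diagonal entries.* Sketches from other blocks leave vectors in block $i$ unchanged. Inside block $i$, the orthogonal complement of $w_i$ is orthogonal to the range of $W$. Conditioning on $N_i$ and applying Lemma 10 gives

$$\lim_{n\to\infty}\Gamma_{ii}=\mathbb E\Big[\Omega_{ii}(1-q^{N_i})^2+\frac{Lq}{1+q}\,(1-q^{2N_i})\Big].$$

Now let $m\to\infty$. Then $\Pr(N_1=\tau)\to1$ and $\Pr(N_2=1\mid N_2\ge1)\to1$. Dividing by $\sigma_i$, we obtain

$$X_{11}\to\Omega_{11}(1-q^\tau)+\frac{Lq(1+q^\tau)}{1+q},\qquad X_{22}\to\Omega_{22}\,h+Lq.$$

*Step 4: Bound the cross term.* Since $\Gamma_{12}^2\le\Gamma_{11}\Gamma_{22}$ and $\Gamma_{ii}=\sigma_iX_{ii}$,

$$|X_{12}|\le\frac{2\sqrt{\sigma_1\sigma_2}}{\sigma_1+\sigma_2}\sqrt{X_{11}X_{22}}.$$

The right side tends to zero in the same iterated limit, because $\sigma_1\to1-q^\tau>0$ and $\sigma_2\to0$.

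Finally, let $\tau\to\infty$ and then $h\to0$. We get $X_{11}\to\Omega_{11}+L/2$ and $X_{22}\to L$. So the iterated limit of $(Wc)^TX(Wc)$ equals (12), and finite choices of the parameters come within $\delta$ of it. ∎

#### A.2.2. Proof of Corollary 3

**Part (a).** Lemma 9 gives $X\preceq LU_1\preceq C_\tau LI$. For the lower bound, Lemma 8 gives $\mathbb E[K\Omega^\star K^T]\succeq\lambda_{\min}(\Omega^\star)A/\tau$, and we substitute this into (7).

For optimality, take $\Omega^\star=I$ in Lemma 10. As $n\to\infty$ with $h$ fixed, (9) tends to

$$1-q^\tau+\frac{q(1+q^\tau)}{1+q}=2-\frac{1+q^\tau}{1+q}.$$

The supremum of this expression over $q\in(0,1)$ is $C_\tau$.

For the lower constant, take $n=2$. The matrix in (8) is then $(q,h)^T(q,h)$, so as $h\to0$,

$$a_\tau+b_\tau=q(q^2+h^2)^{\tau-1}=1-(2\tau-1)h+O(h^2).$$

Hence (9) equals $(h+O(h^2))/(\tau h+O(h^2))$, which tends to $1/\tau$.

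The stated values and the limit of $C_\tau$ follow directly from its definition.

**Part (b).** Rescale so that $L=\kappa$ and $\Omega^\star\succeq I$. Apply Theorem 2(a) with $s=1/2$. It suffices to show that

$$\kappa+\frac{(\kappa+1)^2}{16(\kappa+1/2-\omega)}\le\frac{17\kappa+7}{16}\,\omega\qquad\text{for }1\le\omega\le\kappa.$$

The left side is convex in $\omega$, so we need only check the endpoints. At $\omega=1$, the inequality reduces to $\kappa\ge1$. At $\omega=\kappa$, it reduces to $(15\kappa+2)(\kappa-1)\ge0$.

For the lower bound, apply Theorem 2(b) with $\Omega=\mathrm{diag}(1,\kappa)$ and $c=e_1$. The added coordinates preserve the condition number, and

$$V(\Omega,c)=\kappa+\inf_{s>0}\frac{(\kappa+2s)^2}{16(\kappa+s-1)}\ge\frac{17\kappa}{16}.$$

For $\kappa=1$, the infimum is $1/2$, attained at $s=1/2$. ∎

#### A.2.3. Proof of Corollary 4

Let $G=(B^\star)^{1/2}$. The matrices $GP_jG^{-1}=GS_j(S_j^TB^\star S_j)^\dagger S_j^TG$ are i.i.d. orthogonal projections with positive definite mean. The matrix $G\Xi^\star G$ solves (2) for these projections, with $G\Omega^\star G$ in place of $\Omega^\star$.

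In a well-specified model, $G\Omega^\star G$ is a multiple of $I$. Corollary 3(a) therefore gives the matrix inequalities, and (5) gives the coverage bounds.

For optimality, let $G$ be the block of Lemma 10. Take (6) with $B=G^2$, $\Omega=G^{-2}$ and coordinate sketches. In the variable $Gx$, this is the iteration in the proof of Corollary 3(a). It satisfies (4) by Lemma 11, and $\mathcal R(Gv)=v^TXv$ for that iteration, which approaches $3/2$. ∎

### A.3. Proofs of Section 4

#### A.3.1. Proof of Theorem 5

**Upper bound.** Rescale so that $L=\kappa$ and $\Omega^\star\succeq I$. Put

$$M=\Omega^\star-I,\qquad J=I-H,\qquad\eta=\kappa\epsilon.$$

Then $0\preceq M\preceq(\kappa-1)I$ and $D=(\kappa-1)I-M$. Young's inequality gives

$$\|Hc\|_M^2=\|c-Jc\|_M^2\le(1+\eta)\|c\|_M^2+(1+1/\eta)(\kappa-1)\|Jc\|^2.$$

Combining this with Lemma 9 for $i=2$, and using $H^2=I-2J+J^2$, we get

$$X\preceq(1+\eta)M+Y,\qquad\text{where}\quad Y=\kappa U_2+(\kappa-1)\big(-I+2J+J^2/\eta\big).$$

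The matrix $Y$ is a function of $Q^\tau$. On an eigenvector of $Q^\tau$ with eigenvalue $w\in[0,\epsilon]$, the matrix $J$ acts as $w/(2-w)$. Since $(2-w)^2\ge4(1-w)$ and $w\le\epsilon$,

$$\frac{2w}{2-w}\le\frac{w}{1-w},\qquad\frac{w^2}{\eta(2-w)^2}\le\frac{1}{4\kappa}\cdot\frac{w}{1-w}.$$

The corresponding eigenvalue of $Y$ is therefore at most

$$1+\eta+\frac{w}{1-w}\Big[-\kappa(1-\epsilon)+(\kappa-1)\Big(1+\frac1{4\kappa}\Big)\Big]\le1+\eta+\frac{\epsilon}{1-\epsilon}\Big(\eta-\frac34\Big)_+.$$

Call the right side $\lambda$. Since $\lambda\ge1+\eta$, we conclude that $X\preceq\lambda(M+I)=\lambda\Omega^\star$.

**Lower bound.** In Lemma 10, take $k=1$, so that $B^\star=I$, $h=\gamma=1/n$ and $\rho=q$. Take $\omega=1$ and $L=\kappa$.

Recursion (8) gives $a_j+b_j=q^j$ and $b_{j+1}=hq^{j+1}+(1-2h)b_j$. Hence $b_\tau=q\,(q^\tau-(1-2h)^\tau)$, and (9) becomes

$$\mathcal R(v)=1+(\kappa-1)\,\frac{q\,\big(q^\tau-(1-2h)^\tau\big)}{1-q^\tau}.$$

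Choose $\tau=\lceil\log\epsilon/\log q\rceil$, so that $\rho^\tau\le\epsilon$. As $n\to\infty$, we have $q^\tau\to\epsilon$ and $(1-2h)^\tau\to\epsilon^2$. Thus $\mathcal R(v)\to1+(\kappa-1)\epsilon$.

For a well-specified version, keep $\Omega^\star$, take $B=(\Omega^\star)^{-1}$, and draw $S$ uniformly from $\{\Omega^\star e_1,\dots,\Omega^\star e_n\}$. Then $BS$ is a uniform coordinate vector. The projections, and hence $\Xi^\star$, are unchanged. ∎

#### A.3.2. Proof of Corollary 6

In a well-specified model, the condition number of $\Omega^\star$ is at most $\kappa:=\Upsilon_B/\gamma_B$. Condition (3) says that $\rho^\tau\le\epsilon:=1/(4\kappa)$. Theorem 5 gives $\mathcal R(c)\le5/4$.

The well-specified examples of Theorem 5 have $B_t=B$ with condition number $\kappa$. With $\epsilon=1/(4\kappa)$, they satisfy (3), and they satisfy (4) by Lemma 11. Their ratios approach $1+(\kappa-1)/(4\kappa)$, which tends to $5/4$ as $\kappa\to\infty$. The coverage follows from (5). ∎

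#### A.3.3. Proof of Proposition 7

Let $N=R-Q^\tau$. Then $\bar\Xi-\Omega^\star=A^{-1}\mathbb E[N\Omega^\star N^T]A^{-1}$. By Lemma 8,

$$\bar\Xi-\Omega^\star\preceq L\,(\epsilon I-Q^{2\tau})(I-Q^\tau)^{-2}.$$

The function $w\mapsto(\epsilon-w^2)/(1-w)^2$ increases on $[0,\epsilon]$, and its value at $\epsilon$ is $\epsilon/(1-\epsilon)$. This proves the first bound.

For the second, $\Delta=\Xi_1-\Omega^\star$ satisfies

$$(A-I/2)\Delta+\Delta(A-I/2)=\mathbb E[R\Omega^\star R^T]\preceq\epsilon LI.$$

Since $A-I/2\succeq(1/2-\epsilon)I$, the integral formula for the solution gives $\Delta\preceq\epsilon LI/(1-2\epsilon)$.

In the stated example, $R$ is a diagonal projection, so $\mathbb E[RR^T]=Q^\tau=\epsilon I$. Every inequality above is then an equality. ∎
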